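\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}

\begin{document}
\title{Cross-Validation of Bayes Predictors:\\ Stability and Central Limit Theorems for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual confidence interval for a cross-validated risk is justified when one training point moves the loss by $o(n^{-1/2})$. This stability condition has been verified one estimator at a time. In this article, we show that Bayes predictors satisfy it automatically. In any dominated model, and for any prior meeting one second-moment condition, the leave-one-out stabilities of the posterior predictive log loss are square summable over sample sizes. Consequently, for prior-almost every data distribution with a nondegenerate loss variance, the leave-one-out interval has asymptotically exact coverage for the risk of the fitted predictor, outside a set of sample sizes with $\sum 1/n<\infty$. No smoothness, convexity, or rate of convergence is required. We also treat all numbers of folds.

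The bound on the size of the exceptional set cannot be improved, and the coverage can tend to zero along that set. For bounded log likelihoods there are no exceptions once the excess risk is $o(n^{-1/3})$, which is the sharp threshold for stability. Finally, the central limit theorem can be centered at the expected risk, at most sample sizes, when the excess loss has first two moments $o(n^{-1/4})$. This exponent is also sharp, and comes from an exact summability test for the fluctuations of the risk.
\end{abstract}

\section{Introduction}

A cross-validation (CV) risk estimate is usually reported with a standard error that treats the held-out losses as independent. They are dependent, because each test point also trains the other fits. Algorithmic stability explains when this dependence is harmless. If one training point changes the loss at a fresh point by $o(n^{-1/2})$ in $L_2$, then the CV estimate is asymptotically normal and its usual standard error is correct \citep{bayle,austern}. The monograph of \citet{lei} develops this theory and verifies its hypotheses for stochastic gradient descent and series estimators. These verifications rely on convexity or on an explicit formula for the fit.

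\subsection{Stability as a Sequence}

In \citet{lei}, an estimator is defined at all sample sizes at once. It therefore has a whole sequence of leave-one-out stabilities
\[
s_n=\|\ell(X_0,\D_n)-\ell(X_0,\D_{n-1})\|_2\,,\qquad n\ge1\,,
\]
where $\D_n$ is the training sample and $X_0$ is a test point. The rate $n^{-1/2}$ in the central limit theorem (CLT) is also the borderline for convergence of $\sum_n s_n^2$. This suggests a question: \emph{are there estimators whose total instability, summed over all sample sizes, must be finite, so that stability need not be assumed?}

We show that Bayes predictors have this property, and work out the consequences. Call a set $\mathcal E\subset\mathbb N$ \emph{thin} if $\sum_{n\in\mathcal E}1/n<\infty$. Thin sets have density zero.

\begin{enumerate}
\item Under a second-moment condition on a single observation, $\sum_n s_n^2<\infty$ for prior-almost every parameter (Theorem~\ref{thm:budget}). Outside a thin set of sample sizes, the CLT with random centering holds for every number of folds $K$. When $K\gtrsim\sqrt n$, it can be centered at the risk of the predictor fitted to all the data (Theorems~\ref{thm:clt} and~\ref{thm:loo}).
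\item For bounded log likelihoods, the thin set can be taken empty if the excess risk is $o(n^{-1/3})$ in $L_2$ (Proposition~\ref{pro:all}). At the rate $O(n^{-1/3})$ the stability condition can fail. In general, coverage can tend to zero along thin sets whose reciprocal sums converge arbitrarily slowly (Theorem~\ref{thm:sharp}).
\item The risk of the fitted predictor is within $o(n^{-1/3})$ of its mean outside a thin set. The CLT with deterministic centering holds at most sample sizes if the first two moments of the excess loss are $o(n^{-1/4})$ (Corollary~\ref{cor:det}). Both exponents are sharp.
\end{enumerate}

Like the consistency theorem of \citet{doob}, the positive results concern parameters that are typical for the prior. They make no claim about a prescribed parameter or a misspecified model.

\subsection{Other Related Work}

Leave-one-out CV under the log loss, with the usual standard error, is a standard tool of Bayesian data analysis \citep{vehtari}. Its distribution theory has been developed for analytic finite-dimensional models \citep{watanabe} and for normal linear regression \citep{sivula}. Beyond the stable regime, \citet{fava} proves a CLT under a locality condition, and \citet{pintelas} proves one for ridge regression in proportional dimension. Each of these results restricts the form or the behavior of the learner. We are not aware of an earlier leave-one-out CLT that covers arbitrary priors. The sources of the techniques we use are given at the end of each section.

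\subsection{Outline and Notation}

Section~\ref{sec:stab} proves the stability bounds. Sections~\ref{sec:clt} and~\ref{sec:det} treat random and deterministic centering. Section~\ref{sec:ex} establishes sharpness using one family of classification problems, and Section~\ref{sec:misc} collects extensions and open questions.

We write $\D_n=(X_1,\ldots,X_n)$ and $\D_0=\emptyset$. The symbols $\P_\theta$, $\E_\theta$, and $\|\cdot\|_{q,\theta}$ refer to i.i.d.\ sampling at a fixed parameter $\theta$. Without the subscript $\theta$, they also average over the prior $\Pi$. We write $T_n\rightsquigarrow_\Pi N(0,1)$ if $\sup_t|\P_\theta(T_n\le t)-\Phi(t)|\to0$ in $\Pi$-probability, where $\Phi$ is the standard normal distribution function. For a measure $P$, we write $Pg=\int g\,dP$. The letter $C$ denotes a universal constant, and $C_B$ a constant depending only on $B$.

\section{Stability of Bayes Predictors}\label{sec:stab}

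In this section, we bound the stability of the posterior predictive loss, first in total over sample sizes and then at each sample size.

\subsection{The Basic Setup}

Let $p_\theta(x)$ be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space. Let $\theta\sim\Pi$ and, given $\theta$, let $X_0,X_1,\ldots$ be i.i.d.\ with law $P_\theta=p_\theta\nu$. The marginal likelihood of a dataset is $m(\D)=\int\prod_{x\in\D}p_\theta(x)\,d\Pi(\theta)$. It is almost surely positive and finite on every finite subsample. The posterior predictive density is $\hat p_n(x)=m(\D_n\cup\{x\})/m(\D_n)$, with law $\hat P_n$, and the log loss is
\begin{equation}\label{eq:loss}
\ell(x,\D)=\log m(\D)-\log m(\D\cup\{x\})\,.
\end{equation}
Supervised learning is included by taking $x=(y,z)$ and $p_\theta(x)=p_\theta(y\mid z)$, and absorbing the covariate distribution into $\nu$. That distribution need not be known.

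The risk is $R(\D)=P_\theta\ell(\cdot,\D)$, and the oracle loss is $\ell^*=-\log p_\theta$. Define the excess loss and the excess risk by
\[
\Delta_n=\ell(X_0,\D_n)-\ell^*(X_0)\,,\qquad \Psi_n=\E(\Delta_n\mid\theta,\D_n)=\KL(P_\theta\,\|\,\hat P_n)\,,
\]
with the convention $\Delta_\infty=0$. Put
\[
\psi_n=\E\Delta_n\,,\qquad \rho_n=\psi_n+\E\Delta_n^2\,,\qquad s_n(\theta)=\|\Delta_n-\Delta_{n-1}\|_{2,\theta}\,.
\]
Thus $s_n(\theta)$ is the leave-one-out stability under $P_\theta$. The perturb-one stability is at most $2s_n(\theta)$. The following assumption is in force throughout.

\begin{assumption}\label{asm}
{\rm(a)} $\E\Delta_0^2<\infty$. {\rm(b)} For $\Pi$-almost every $\theta$, the oracle loss is square integrable and $\sigma_\theta^2=\var_\theta[\ell^*(X_0)]>0$.
\end{assumption}

Part (b) is what the CLT needs even when $\theta$ is known. Part (a) holds whenever $[\log(p_\theta/q)(X_0)]_+$ is in $L_2$ for some fixed density $q$. Indeed, $-\Delta_0$ and $\log(q/\hat p_0)(X_0)$ have exponential upper tails by Markov's inequality. So (a) holds for \emph{every} prior in classification with finitely many labels. In regression with Gaussian noise of fixed variance, it holds for every prior on the regression function $f$ with $\E f(Z)^4<\infty$.

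\subsection{The Total Instability Is Finite}

\begin{theorem}[Total Instability]\label{thm:budget}
For each $N\ge0$ there are numbers $0=\kappa_N\le\kappa_{N+1}\le\cdots\le\kappa_\infty\le16\rho_N<\infty$ such that, for all finite $a\ge N$ and $a\le b\le\infty$,
\begin{equation}\label{eq:kappa}
\E(\Delta_a-\Delta_b)^2\le\kappa_b-\kappa_a\,,\qquad 0\le\psi_a-\psi_b\le\tfrac14(\kappa_b-\kappa_a)\,.
\end{equation}
In particular,
\[
\sum_{n>N}\E\, s_n^2(\theta)\le16\rho_N\,.
\]
\end{theorem}

The idea is to reveal the test point first. In the filtration $\G_n=\sigma(X_0,\D_n)$, the reciprocal of the predictive density at $X_0$ is a supermartingale, and the total instability is the mean quadratic variation of its logarithm.

\begin{lemma}\label{lem:super}
For finite $a$ and $a\le b\le\infty$,
\begin{equation}\label{eq:super}
\E\left(e^{\Delta_b-\Delta_a}\mid\G_a\right)\le1\,.
\end{equation}
Moreover, $\E\sup_n\Delta_n^2<\infty$ and $\Delta_n\to0$ almost surely. Hence $\rho_n\to0$, and $\|\Delta_n\|_{2,\theta}\to0$ for $\Pi$-almost every $\theta$.
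\end{lemma}

\begin{proof}
For finite $b$, \eqref{eq:loss} gives
\[
e^{\Delta_b-\Delta_a}=\frac{m(\D_b)/m(\D_a)}{m(\D_b\cup\{X_0\})/m(\D_a\cup\{X_0\})}\,.
\]
The denominator is the conditional density of $(X_{a+1},\ldots,X_b)$ given $\G_a$, and the numerator is another probability density in these variables. This proves \eqref{eq:super}. For $b=\infty$, the ratio is $\hat p_a(X_0)/p_\theta(X_0)$. It is the reciprocal of the density of the posterior given $\G_a$ with respect to the posterior given $\D_a$, so \eqref{eq:super} holds again.

The variable $U_n=\Delta_0-\Delta_n$ is $\G_n$-measurable. By \eqref{eq:super}, $e^{-U_n}$ is a supermartingale starting at $1$, so $\P(\inf_nU_n<-t)\le e^{-t}$. The case $b=\infty$ and Jensen's inequality give $U_n\le\E(\Delta_0\mid\G_n)$. Doob's maximal inequality now shows that $\sup_n|U_n|$ is in $L_2$.

For $\nu$-almost every $x$, the martingale $\hat p_n(x)=\E[p_\theta(x)\mid\D_n]$ converges to $q(x)=\E[p_\theta(x)\mid X_1,X_2,\ldots]$. For each set $A$ in a countable generating algebra, $P_\theta(A)$ is the limit of empirical frequencies. Therefore $\int_Aq\,d\nu=P_\theta(A)$ almost surely. It follows that almost surely $q=p_\theta$ $\nu$-almost everywhere, and so $\Delta_n\to0$. The remaining claims follow by dominated convergence.
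\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
Let $\phi(u)=u_+^2+2u+12(1-e^{-u/2})$. For real $u$ and $x$,
\begin{align}
&\phi(u+x)-\phi(u)-\phi'(u)(1-e^{-x})\nonumber\\
&\quad=\left[(u+x)_+^2-u_+^2-2u_+(1-e^{-x})\right]+2(e^{-x}-1+x)+6e^{-u/2}(1-e^{-x/2})^2\,.\label{eq:three}
\end{align}
All three terms are nonnegative, since $1-e^{-x}\le x$ and $u_+^2$ is convex. Their sum is at least $x^2/2$:
\begin{itemize}
\item If $x\le2$, the second term is at least $x^2/2$, because $(e^{-x}-1+x)/x^2$ is decreasing and exceeds $1/4$ at $x=2$.
\item If $x>2$ and $u\ge0$, the first term is at least $x^2$.
\item If $x>2$ and $u<0$, the first term equals $(x-|u|)_+^2$. The third is at least $u^2$, because $6(1-e^{-1})^2>16e^{-2}=\max_{t\ge0}t^2e^{-t/2}$. These two bounds add up to at least $x^2/2$.
\end{itemize}
Set $V_n=\Delta_N-\Delta_n$ and $\kappa_n=2\E\phi(V_n)$. Apply \eqref{eq:three} with $u=V_a$ and $x=\Delta_a-\Delta_b$. By Lemma~\ref{lem:super}, all terms are integrable and $\E[\phi'(V_a)(1-e^{-x})]\ge0$. This gives the first inequality in \eqref{eq:kappa}.

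The same argument applies to the increasing function $\phi(u)-2u$, with the second term of \eqref{eq:three} removed. It gives $\kappa_b-\kappa_a\ge4(\psi_a-\psi_b)$. Also $\psi_a-\psi_b=\E x\ge\E(1-e^{-x})\ge0$. Finally, $\phi(u)\le u^2+8u$ and $V_\infty=\Delta_N$, so $\kappa_\infty\le16\rho_N$.
\end{proof}

\subsection{Stability at Every Sample Size}

A convergent series can have occasional terms much larger than $1/n$. The next result limits how much instability can occur at one sample size.

\begin{theorem}[Stability from Accuracy]\label{thm:every}
Suppose $|\log p_\theta(x)|\le B$ for all $\theta$ and $x$. Then \eqref{eq:kappa} holds with $\kappa_n=C_B(\psi_N-\psi_n)$, and for every $n\ge1$,
\begin{equation}\label{eq:slope}
\psi_{n-1}-\psi_n\le C_B\,\|\Psi_n\|_2\sqrt{\psi_{\lfloor n/2\rfloor}/n}\,.
\end{equation}
In particular, $\|\Psi_n\|_2=o(n^{-1/3})$ implies $\E s_n^2(\theta)=o(1/n)$.
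\end{theorem}

Intuitively, an accurate predictor can simulate one observation and hide it among the real ones. So one more real observation cannot be worth much.

\begin{proof}
For $|x|\le2B$, both $x^2$ and $(e^{-x}-1)^2$ are at most $C_B(e^{-x}-1+x)$. Taking $x=\Delta_a-\Delta_b$ and using \eqref{eq:super} proves the first claim.

Let $a=\lfloor n/2\rfloor$ and $a<i\le n$. Replace $X_i$ in $\D_n$ by a draw from $\hat P_a$, and compute the posterior predictive density. The result is a randomized predictor based on $n-1$ real observations. Its mean excess risk is at least $\psi_{n-1}$, since the conditional density of $X_0$ minimizes the expected log loss. By a change of measure in the $i$th coordinate,
\[
\psi_{n-1}\le\E\left[\Psi_n\,\frac{\hat p_a(X_i)}{p_\theta(X_i)}\right].
\]
Averaging over $i$ gives $\psi_{n-1}-\psi_n\le\E(\Psi_nQ)$, where
\[
Q=\frac1{n-a}\sum_{i=a+1}^n\left[\frac{\hat p_a(X_i)}{p_\theta(X_i)}-1\right].
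\]
Given $(\theta,\D_a)$, the summands are i.i.d.\ and centered. Hence
\[
\E Q^2=\frac{\E(e^{-\Delta_a}-1)^2}{n-a}\le \frac{C_B\psi_a}{n}\,,
\]
and the Cauchy--Schwarz inequality yields \eqref{eq:slope}.
\end{proof}

\subsection{Bibliographic Notes}

The convergence in Lemma~\ref{lem:super} is the argument of \citet{doob}. The relation between Bayesian learning curves and mutual information is classical; see \citet{haussler}. The idea that conditional informations telescope, and so are small at most times, underlies the correlation decay lemmas of \citet{montanari} and \citet{rt}. The function $\phi$ is used in the manner of Burkholder's method for martingale inequalities. Hiding synthetic points among real ones is the device of sample amplification \citep{axelrod}.

\section{Central Limit Theorems with Random Centering}\label{sec:clt}

Split $\{1,\ldots,n\}$ into $K\in[2,n]$ folds $I_1,\ldots,I_K$ whose sizes differ by at most one. Let $k_i$ be the fold containing $i$, and let $\D_{n,-k}$ be the sample without fold $k$. Define
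\[
\hat R_{\cv,n,K}=\frac1n\sum_{i=1}^n\ell(X_i,\D_{n,-k_i})\,,\qquad \bar R_{\cv,n,K}=\frac1n\sum_{i=1}^nR(\D_{n,-k_i})\,.
\]
Let $\hat\sigma^2$ be the empirical variance of the $n$ held-out losses. We compare the CV error with the i.i.d.\ average $S_n=n^{-1}\sum_{i=1}^n[\ell^*(X_i)-P_\theta\ell^*]$.

\subsection{Main Results}

\begin{theorem}[CV-CLT for Every Prior]\label{thm:clt}
There is a thin set $\mathcal E$, depending only on the model and the prior, such that the following holds as $n\to\infty$ outside $\mathcal E$.
\begin{enumerate}
\item[(a)] For every sequence $K=K_n$, we have $\sqrt n\,\|\hat R_{\cv,n,K}-\bar R_{\cv,n,K}-S_n\|_2\to0$ and
\[
\frac{\sqrt n}{\hat\sigma}\left(\hat R_{\cv,n,K}-\bar R_{\cv,n,K}\right)\rightsquigarrow_\Pi N(0,1)\,.
\]
\item[(b)] If $K_n\gtrsim\sqrt n$, then $\sqrt n\,\|\bar R_{\cv,n,K}-R(\D_n)\|_1\to0$ and
\[
\frac{\sqrt n}{\hat\sigma}\left(\hat R_{\cv,n,K}-R(\D_n)\right)\rightsquigarrow_\Pi N(0,1)\,.
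\]
\end{enumerate}
\end{theorem}

For leave-one-out CV there is also an almost sure version.

\begin{theorem}[Leave-One-Out CLT]\label{thm:loo}
For $\Pi$-almost every $\theta$ and all $n\ge2$,
\begin{equation}\label{eq:loo}
\sqrt n\,\|\hat R_{\cv,n,n}-R(\D_n)-S_n\|_{2,\theta}\le\|\Delta_{n-1}\|_{2,\theta}+\sqrt n\,[s_{n-1}(\theta)+s_n(\theta)]\,.
\end{equation}
For $\Pi$-almost every $\theta$, there is a thin set $\mathcal E_\theta$ outside which $\sqrt n\,[\hat R_{\cv,n,n}-R(\D_n)]/\hat\sigma$ converges in distribution to $N(0,1)$ under $\P_\theta$.
\end{theorem}

\begin{remark}[Priors that change with the sample size]
Squaring \eqref{eq:loo} and applying Theorem~\ref{thm:budget} gives, for every $N\ge1$,
\[
\frac1N\sum_{n=N+2}^{2N+1}n\,\|\hat R_{\cv,n,n}-R(\D_n)-S_n\|_2^2\le336\,\rho_N\,.
\]
The constant is universal, so the model and the prior may depend on $N$ in this bound.
\end{remark}

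\subsection{Auxiliary Lemmas}

The first lemma identifies the exceptional set.

\begin{lemma}\label{lem:thin}
If $(\kappa_n)_{n\ge0}$ is bounded and nondecreasing, then outside a thin set,
\[
\epsilon_n:=\max_{1\le h\le n/2}\frac nh(\kappa_{n+h}-\kappa_{n-h})\to0\,.
\]
\end{lemma}

\begin{proof}
For $M=2^j$ with $j\ge1$, let $\Gamma_j=\kappa_{3M}-\kappa_{M/2}$. Then $\sum_j\Gamma_j<\infty$, so we can choose positive $\eta_j\to0$ with $\sum_j\Gamma_j/\eta_j<\infty$. Let $\mathcal E_j=\{n\in[M,2M):\epsilon_n>\eta_j\}$. Each $n\in\mathcal E_j$ lies in an integer interval $(n-h,n+h]\subset(M/2,3M]$ whose cardinality is at most $4M/\eta_j$ times the increment of $\kappa$ over it. A minimal subcover by such intervals covers no point more than twice. Thus $|\mathcal E_j|\le8M\Gamma_j/\eta_j$, and $\bigcup_j\mathcal E_j$ is thin.
\end{proof}

The second lemma shows that the risk is more stable than the loss. Over a range where $\kappa$ increases by $\delta$, the bound \eqref{eq:kappa} lets the loss move by $\sqrt\delta$. The risk moves much less.

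\begin{lemma}[Risk Stability]\label{lem:risk}
Let $N\le a\le b<\infty$ and $H\ge1$ be integers, let $\kappa$ satisfy \eqref{eq:kappa}, and put $\delta=\kappa_{b+H}-\kappa_a$. Then
\[
\|R(\D_a)-R(\D_b)\|_1\le\tfrac54\delta+\sqrt{\delta/H}\,.
\]
\end{lemma}

\begin{proof}
The function $g=\log(\hat p_b/\hat p_a)$ is determined by $\D_b$, and $g(X_0)=\Delta_a-\Delta_b$. Each of $P_\theta g^2$, $\hat P_bg^2$, and $\hat P_{b+H}g^2$ has expectation $\E g(X_0)^2\le\delta$. Write
\[
R(\D_a)-R(\D_b)=\underbrace{\hat P_bg}_{(I)}+\underbrace{(\hat P_{b+H}-\hat P_b)g}_{(II)}+\underbrace{(P_\theta-\hat P_{b+H})g}_{(III)}\,.
\]
Term (I) equals $\KL(\hat P_b\,\|\,\hat P_a)\ge0$. Its mean is $\psi_a-\psi_b\le\delta/4$.

For term (II), the Cauchy--Schwarz inequality and the bound $\int(\sqrt p-\sqrt q)^2\le\KL(p\,\|\,q)$ give
\[
|(II)|^2\le\KL(\hat P_{b+H}\,\|\,\hat P_b)\cdot2(\hat P_{b+H}g^2+\hat P_bg^2)\,.
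\]
The first factor has mean $\psi_b-\psi_{b+H}\le\delta/4$ and the second has mean at most $4\delta$. Hence $\E|(II)|\le\delta$.

For term (III), note that $\hat P_{b+H}g=\E(P_\theta g\mid\D_{b+H})$. It therefore estimates $P_\theta g$ at least as well in mean square as $H^{-1}\sum_{i=b+1}^{b+H}g(X_i)$. So $\E|(III)|^2\le\delta/H$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Take $\kappa$ from Theorem~\ref{thm:budget} with $N=0$, and take $\mathcal E$ from Lemma~\ref{lem:thin}. Let $h=\lceil n/K\rceil$, so that $Kh\le2n$. Define
\[
W_k=\sum_{i\in I_k}\left[\ell(X_i,\D_{n,-k})-R(\D_{n,-k})-\ell^*(X_i)+P_\theta\ell^*\right].
\]
Then $\sum_kW_k=n(\hat R_{\cv,n,K}-\bar R_{\cv,n,K}-S_n)$. Given $(\theta,\D_{n,-k})$, the summands of $W_k$ are i.i.d.\ and centered. Therefore
\[
\sum_k\E W_k^2\le nv_n\,,\qquad v_n:=\sup_{j\ge\lfloor n/2\rfloor}\E\Delta_j^2\to0\,.
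\]
If $h>n/4$, then $K<8$ and $\E(\sum_kW_k)^2\le8nv_n$.

Suppose $h\le n/4$. For $k\ne l$, let $W_k^l$ be $W_k$ recomputed with fold $l$ also removed from the training set. It does not involve fold $l$, whereas $W_l$ and $W_l^k$ have mean zero over fold $l$. The same is true with $k$ and $l$ exchanged. Hence
\begin{equation}\label{eq:cross}
\E(W_kW_l)=\E\left[(W_k-W_k^l)(W_l-W_l^k)\right].
\end{equation}
The difference $W_k-W_k^l$ is again a sum of conditionally i.i.d.\ centered terms. By \eqref{eq:kappa},
\[
\E(W_k-W_k^l)^2\le h(\kappa_n-\kappa_{n-2h})\le2h^2\epsilon_n/n\,.
\]
The cross terms thus total at most $2K^2h^2\epsilon_n/n\le8n\epsilon_n$. In both cases,
\[
n\,\|\hat R_{\cv,n,K}-\bar R_{\cv,n,K}-S_n\|_2^2\le8(v_n+\epsilon_n)\,.
\]
Let $\tilde\sigma^2$ be the empirical variance of $\ell^*(X_1),\ldots,\ell^*(X_n)$. The triangle inequality gives $\E(\hat\sigma-\tilde\sigma)^2\le v_n$. For almost every $\theta$, under $\P_\theta$, we have $\tilde\sigma\to\sigma_\theta$ and $\sqrt nS_n/\sigma_\theta$ converges to $N(0,1)$. Part (a) follows from Slutsky's lemma.

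For part (b), put $H=\max(h,\lceil\sqrt n\rceil)=O(\sqrt n)$. Apply Lemma~\ref{lem:risk} with $b=n$ and $a=n-|I_k|$. For large $n$ we have $\delta\le\epsilon_nH/n$. By symmetry,
\[
\|\bar R_{\cv,n,K}-R(\D_n)\|_1\le\tfrac54\epsilon_nH/n+\sqrt{\epsilon_n/n}\,,
\]
which is $o(n^{-1/2})$ outside $\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
The identity \eqref{eq:cross} also holds under $\P_\theta$. With $K=n$ it gives
\[
\E_\theta\Big(\sum_kW_k\Big)^2\le n\|\Delta_{n-1}\|_{2,\theta}^2+n^2s_{n-1}^2(\theta)\,.
\]
Jensen's inequality gives $\|\bar R_{\cv,n,n}-R(\D_n)\|_{2,\theta}\le s_n(\theta)$, which proves \eqref{eq:loo}. For almost every $\theta$, the partial sums of $s_n^2(\theta)$ are bounded. Apply Lemma~\ref{lem:thin} to them, with $h=2$. Together with Lemma~\ref{lem:super}, this shows that the right side of \eqref{eq:loo} tends to zero outside a thin set. Since $\|\hat\sigma-\tilde\sigma\|_{2,\theta}\le\|\Delta_{n-1}\|_{2,\theta}$, the proof concludes as before.
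\end{proof}

\subsection{Removing the Exceptional Set}

\begin{proposition}\label{pro:all}
\begin{enumerate}
\item[(a)] If $\log p_\theta(x)$ is uniformly bounded and $\|\Psi_n\|_2=o(n^{-1/3})$, then Theorem~\ref{thm:clt} holds with $\mathcal E=\emptyset$.
\item[(b)] Without boundedness, if $\psi_n=o(n^{-1/2})$, then $\sqrt n\,[\hat R_{\cv,n,n}-R(\D_n)]/\hat\sigma\rightsquigarrow_\Pi N(0,1)$ along all $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), use the sequence $\kappa$ of Theorem~\ref{thm:every}. It satisfies $n(\kappa_n-\kappa_{n-1})\to0$, so $\epsilon_n\to0$ along all $n$.

For (b), let $T=\sum_i[\ell(X_i,\D_{n,-i})-\ell^*(X_i)]$ and $F=\log[\prod_ip_\theta(X_i)/m(\D_n)]$. Then $\E F=\sum_{j<n}\psi_j=o(\sqrt n)$. Since $\E e^{-F}\le1$, we have $\E|F|\le\E F+2$. The difference $T-F$ is a function of $\D_n$, so
\[
T=\E(T\mid\D_n)+F-\E(F\mid\D_n)\,.
\]
By \eqref{eq:super} with $b=\infty$ and Jensen's inequality, $\E(T\mid\D_n)\ge0$. Its mean is $n\psi_{n-1}=o(\sqrt n)$. Thus $\hat R_{\cv,n,n}-R(\D_n)-S_n=T/n-\Psi_n$ is $o(n^{-1/2})$ in $L_1$, and the CLT follows as before.
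\end{proof}

For a nonparametric rate $n^{-2\alpha/(2\alpha+d)}$, the condition in (a) reads $\alpha>d/4$.

\subsection{Bibliographic Notes}

The passage from stability to a CLT is due to \citet{bayle} and \citet{austern}. The identity \eqref{eq:cross} is a deletion version of a covariance identity of \citet{kumar}, called the free nabla trick in \citet{lei}; see also \citet[Proposition~1]{pintelas}. For bounded $K$, consistency of the predictor already gives the CLT in Theorem~\ref{thm:clt}(a), as in \citet[Theorem~3]{bayle}. The new content concerns growing $K$ and the target $R(\D_n)$, for which no stability hypothesis remains.

\section{Deterministic Centering}\label{sec:det}

We now ask whether the target $R(\D_n)$ can be replaced by $\mu_n(\theta)=\E_\theta R(\D_n)$. In \citet[Section~4.2]{lei}, deterministic centering is obtained under assumptions on first- or second-order differences of the risk. For Bayes predictors we can instead bound
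\[
\omega_n=\E\,|R(\D_n)-\mu_n(\theta)|
\]
without further assumptions.

\subsection{Fluctuations of the Risk}

\begin{theorem}[Risk Fluctuations]\label{thm:fluct}
For every $N\ge0$,
\[
\sum_{n>N}n^{-1/2}\omega_n^{3/2}\le C\left(\rho_N+\rho_N^{3/2}+\frac1{N+1}\right).
\]
\end{theorem}

\begin{corollary}[CV-CLT, Deterministic Centering]\label{cor:det}
Outside a thin set, $\omega_n=o(n^{-1/3})$. If $\rho_n=o(n^{-1/4})$, then outside a set of density zero, for any $K_n\gtrsim\sqrt n$,
\[
\frac{\sqrt n}{\hat\sigma}\left(\hat R_{\cv,n,K}-\mu_n(\theta)\right)\rightsquigarrow_\Pi N(0,1)\,.
\]
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:thin} applied to the partial sums in Theorem~\ref{thm:fluct}. For the second, that theorem gives
\[
\frac1N\sum_{N<n\le2N}(\sqrt n\,\omega_n)^{3/2}\le CN^{1/4}(\rho_N+\rho_N^{3/2}+N^{-1})\to0\,.
\]
So $\sqrt n\,\omega_n\to0$ outside a set of density zero, and Theorem~\ref{thm:clt}(b) applies.
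\end{proof}

To prove Theorem~\ref{thm:fluct}, we compare the risk with a rolling validation score over the next $h$ observations. For a Bayes predictor this score telescopes. As a result, the influence of a training point on the whole score equals the change in a single loss.

\begin{proof}[Proof of Theorem~\ref{thm:fluct}]
Take $\kappa$ from Theorem~\ref{thm:budget}. Let $\lambda$ be the measure with mass $\kappa_j-\kappa_{j-1}$ at each integer $j>N$.

\textbf{Step 1: one window.} Fix $n>N$ and $1\le h\le n$, and put $\delta=\lambda([n,n+2h])$. Define
\[
\Xi=\sum_{j=n}^{n+h-1}\ell(X_{j+1},\D_j)=\log m(\D_n)-\log m(\D_{n+h})\,,\qquad G=\frac1h\,\E_\theta(\Xi\mid\D_n)\,.
\]
Since $G$ is the average of $\E_\theta[R(\D_j)\mid\D_n]$ over $n\le j<n+h$, Lemma~\ref{lem:risk} with $H=h$ gives
\begin{equation}\label{eq:G}
\|\mu_n(\theta)-\E_\theta G\|_1\le\|R(\D_n)-G\|_1\le\tfrac54\delta+\sqrt{\delta/h}\,.
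\end{equation}
For $i\le n$, let $\Xi^{-i}$ be $\Xi$ computed with $X_i$ deleted from all training sets. By \eqref{eq:loss},
\[
\Xi-\Xi^{-i}=\ell(X_i,\D_{n+h}\setminus\{X_i\})-\ell(X_i,\D_n\setminus\{X_i\})\,.
\]
This has the law of $\Delta_{n+h-1}-\Delta_{n-1}$, so its second moment is at most $\delta$. The Efron--Stein inequality states that $\var_\theta(G)\le\sum_{i\le n}\E_\theta(G-G_i)^2$ whenever each $G_i$ is a function of $\D_n$ not involving $X_i$. With $G_i=h^{-1}\E_\theta(\Xi^{-i}\mid\D_n)$, we obtain $\E\var_\theta(G)\le n\delta/h^2$. Combining this with \eqref{eq:G} and using $h\le n$,
\begin{equation}\label{eq:window}
\omega_n\le\tfrac52\delta+\frac{3\sqrt{n\delta}}h\le4\lambda([n,n+2h])+\frac{3n}{2h^2}\,.
\end{equation}

\textbf{Step 2: choosing the window.} Fix an integer $M>N$, restrict $\lambda$ to $[M,4M]$, and let $\Gamma$ be its total mass. For $n\in[M,2M)$, let $h_n$ be the largest integer $h\in[1,M]$ with $\lambda([n,n+2h])\le M/h^2$.

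If no such $h$ exists, then \eqref{eq:window} with $h=1$ gives $\omega_n\le7\lambda([n,n+2])$. These $n$ contribute at most $(21\Gamma)^{3/2}$ to $\sum\omega_n^{3/2}$. Otherwise $\omega_n\le7M/h_n^2$. The $n$ with $h_n=M$ contribute at most $CM^{-1/2}$.

For the remaining $n$ we have $\lambda([n,n+2h_n+2])>M/(h_n+1)^2$. Call a dyadic interval $I=[k2^j,(k+1)2^j)$ with $j\ge0$ \emph{heavy} if $\lambda(I)>M|I|^{-2}$. Let $2^j$ be the least power of two that is at least $2h_n+3$, so that $2^j\le10h_n$. Either the dyadic interval of length $2^j$ containing $n$, or the next one, is heavy. Assign $n$ to such an interval. Each heavy $I$ receives at most $2|I|$ values of $n$, so
\[
\sum_n\frac M{h_n^3}\le2000\sum_{I\text{ heavy}}\frac M{|I|^2}\,.
\]
Every heavy interval contains a minimal heavy interval. The minimal ones are disjoint, and the weights $M|I|^{-2}$ decrease by a factor of $4$ from an interval to its parent. Hence the last sum is at most $\frac43\Gamma$. Altogether,
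\[
\sum_{M\le n<2M}n^{-1/2}\omega_n^{3/2}\le C\left(\Gamma+\Gamma^{3/2}+M^{-1}\right).
\]
Now sum over $M=2^k(N+1)$ for $k\ge0$. Each integer lies in at most three of the intervals $[M,4M]$, and the unrestricted measure $\lambda$ has mass at most $16\rho_N$.
\end{proof}

\subsection{Bibliographic Notes}

The distinction between the two targets of CV is studied by \citet{bates}. Rolling validation is analyzed through stability in \citet[Section~3.3]{lei}. Step~1 is related to proofs of overlap concentration in Bayesian inference, which pass from concentration of a free energy to concentration of its derivative \citep{bm,barbier}. Here we bound the fluctuation of an increment of the log marginal likelihood directly. This gains the factor $\sqrt\delta$ in \eqref{eq:window}, without which the exponent $1/3$ would be $1/4$.

\section{Sharpness}\label{sec:ex}

All examples in this section are binary classification problems with class probabilities $1/4$ and $3/4$. They satisfy Assumption~\ref{asm} and have bounded log likelihoods, so that $\rho_n\lesssim\psi_n\le\|\Psi_n\|_2$.

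\begin{theorem}\label{thm:sharp}
For each of the following statements there is a model and a prior under which it holds for every $\theta$.
\begin{enumerate}
\item[(a)] \emph{Stability.} We have $\|\Psi_n\|_2=O(n^{-1/3})$ and $\limsup_nns_n^2(\theta)>0$.
\item[(b)] \emph{Exceptional sets.} For a prescribed infinite thin set $\mathcal T$, along the thin set $\mathcal E=\{n:\lfloor n^{1/4}\rfloor\in\mathcal T\}$,
\[
\frac{\sqrt n}{\hat\sigma}\,|\hat R_{\cv,n,n}-R(\D_n)|\to\infty\quad\text{in $\P_\theta$-probability}\,.
\]
The same holds with $\bar R_{\cv,n,n}$ in place of $R(\D_n)$.
\item[(c)] \emph{Risk fluctuations.} For a prescribed positive nonincreasing sequence $(a_n)$ with $\sum_nn^{-1/2}a_n^{3/2}<\infty$, and for every deterministic sequence $(x_n)$,
\[
\frac{|R(\D_n)-x_n|}{a_n}\to\infty\quad\text{and}\quad\frac{|\hat R_{\cv,n,n}-x_n|}{a_n}\to\infty\quad\text{in $\P_\theta$-probability}\,.
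\]
\end{enumerate}
In {\rm(b)} with $\mathcal T=\{2^j:j\ge1\}$, and in {\rm(c)} with $a_n=n^{-1/2}$, one can also arrange that $\|\Psi_n\|_2=O(n^{-1/4}\log n)$.
\end{theorem}

In (b), the coverage of the usual interval tends to zero along $\mathcal E$. For any $g(n)\to\infty$, one can choose a thin $\mathcal T$ so that $\sum_{n\in\mathcal E}g(n)/n=\infty$. In this sense thinness is the best possible conclusion in Theorems~\ref{thm:clt} and~\ref{thm:loo}.

Part (c) and Theorem~\ref{thm:fluct} form an exact test. For a positive nonincreasing sequence $(a_n)$, some model and prior have $\omega_n\ge a_n$ for all large $n$ if and only if $\sum_nn^{-1/2}a_n^{3/2}<\infty$. Part (c) also shows that the exponent $1/4$ in Corollary~\ref{cor:det} cannot be lowered.

\subsection{The Construction}

The covariate consists of a cell label $c$, drawn with probability $w_c$, and an independent sequence $u_1,u_2,\ldots$ of fair signs. The response $Y$ equals $u_{\theta_c}$ with probability $3/4$ and $-u_{\theta_c}$ otherwise. Relative to the law under which $Y$ is an independent fair sign, the density is $p_\theta=1+Yu_{\theta_c}/2$. Let
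\[
\gamma=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\in(0,\tfrac2{15})\,.
\]
Under the prior, the $\theta_c$ are independent and uniform on $\{1,\ldots,d_c\}$, where $d_c=\lceil e^{\gamma k_c}\rceil$. Cell $c$ finds its relevant feature after about $k_c$ observations. This happens near the sample size $n_c=k_c/w_c$, which we call its \emph{threshold}. Any unassigned probability goes to an extra cell with a single candidate feature, which has no excess risk.

Predictions in a cell use only the data in that cell. By symmetry, the joint law of all losses and risks is the same under every $\P_\theta$.

Consider one cell with parameters $k$ and $d$, and condition on it containing $v$ sample points. Let $A$ be the average of their leave-one-out losses. Let $r$ be the risk of the full fit, given that the test point falls in this cell.

\begin{lemma}[One Cell]\label{lem:cell}
For each $L>0$ there is $\eta\in(0,\gamma/4)$ such that, for all sufficiently large $k$ and all $v$ with $|v-k|\le L\sqrt k$:
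\begin{enumerate}
\item[(i)] $\P_\theta(|A|+|r|\le\eta)\ge\eta$ and $\P_\theta(|A+\gamma|+|r+\gamma|\le\eta)\ge\eta$;
\item[(ii)] $\P_\theta(A-r\ge4\eta)\ge\eta/\sqrt k$;
\item[(iii)] adding one point to the cell changes the loss at a test point in the cell by an amount whose mean square is at least $\eta/\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\theta_c=1$. All limits are as $k\to\infty$, uniformly in $v$. Let
\[
p_i=1+\tfrac12Y_iu_{i1}\,,\qquad\Lambda_j=\frac1d\prod_{i=1}^v(1+\tfrac12Y_iu_{ij})\,,\qquad\Lambda=\Lambda_1\,,\qquad\Lambda'=\sum_{j=2}^d\Lambda_j\,.
\]
The marginal likelihood of the cell is $\Lambda+\Lambda'$. The variables $\Lambda_2,\ldots,\Lambda_d$ are i.i.d.\ and independent of $(p_i)$.

We have $\log\Lambda=\sum_i(\log p_i-\gamma)+O(\sqrt k)$, where the last term is deterministic. The values of $\log\Lambda$ are spaced by $\log3$. The de Moivre--Laplace theorem, in its integral and local forms, shows that
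\[
z:=\P_\theta(\Lambda\le1)\,,\qquad\P_\theta(\sqrt k\le\pm\log\Lambda\le2\sqrt k)\,,\qquad\sqrt k\,\P_\theta(1\le\Lambda<3)
\]
are bounded away from zero, and that $\E_\theta\min(\Lambda,\Lambda^{-1})\to0$.

For $f\ge0$, a change of measure gives $d\,\E_\theta[\Lambda_2f(\Lambda_2)]=\E_\theta f(\Lambda)$. Hence
\[
\P_\theta\Big(\max_{j\ge2}\Lambda_j>1\Big)\le\E_\theta(\Lambda^{-1};\Lambda>1)\to0\,.
\]
The truncated sum $\sum_{j\ge2}\Lambda_j\mathbf 1(\Lambda_j\le1)$ has mean $(1-1/d)z$ and variance at most $\E_\theta(\Lambda;\Lambda\le1)\to0$. Thus $\Lambda'-z\to0$ in probability. This remains true, with the same $z$, after adding or deleting one or two points.

Each loss is a difference of two terms of the form $\log(\Lambda+\Lambda')$. Replacing $\Lambda'$ by $z$ changes such a term by at most $|\log(\Lambda'/z)|$, which is independent of $(p_i)$. The losses are bounded before and after this replacement. So the error in each loss tends to zero in conditional mean, uniformly in $(p_i)$.

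Put $\pi=\Lambda/(\Lambda+z)$, and let $p$ be an independent copy of $p_1$. When $|\log\Lambda|\le2\sqrt k$, the fraction of $p_i$ equal to $3/2$ is $3/4+o(1)$. Conditionally on any such $(p_i)$, we therefore have
\[
A=\E_p\log(\pi/p+1-\pi)+o_P(1)\,,\qquad r=-\E_p\log(\pi p+1-\pi)+o_P(1)\,.
\]
Both leading terms tend to $0$ as $\pi\to0$ and to $-\gamma$ as $\pi\to1$, which proves (i). When $1\le\Lambda<3$, the weight $\pi$ is bounded away from $0$ and $1$, and
\[
A-r=\E_p\log\left[1+\pi(1-\pi)\frac{(p-1)^2}p\right]+o_P(1)\,.
\]
This proves (ii). On the same event, one more point multiplies $\Lambda$ by $3/2$ or $1/2$. It changes $\pi$, and hence $-\log(\pi p+1-\pi)$, by an amount bounded away from zero. This proves (iii).
\end{proof}

Call cell $c$ \emph{critical at $n$} if $|nw_c-k_c|\le\sqrt{k_c}$. For such a cell with $k_c\ge1$, its count $v_c$ in $\D_n$ satisfies, by Chebyshev's inequality,
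\begin{equation}\label{eq:count}
\P_\theta(|v_c-k_c|>L\sqrt{k_c})\le2/(L-1)^2\,,\qquad L>1\,.
\end{equation}

\begin{lemma}[Many Cells]\label{lem:many}
Suppose that, along a sequence of sample sizes $n$, there are $J_n\to\infty$ critical cells with a common parameter $k=k_n\to\infty$. Let $t_n=o(k_n/n)$, and let $x_n$ be deterministic. Then $\P_\theta(|T_n-x_n|\le t_n)\to0$ for $T_n=R(\D_n)$ and for $T_n=\hat R_{\cv,n,n}$. If $J_n/\sqrt{k_n}\to\infty$, this also holds for $T_n=\hat R_{\cv,n,n}-R(\D_n)$ and for $T_n=\hat R_{\cv,n,n}-\bar R_{\cv,n,n}$.
\end{lemma}

\begin{proof}
Write $\mathcal Q(T,t)=\sup_x\P(x\le T\le x+t)$. The Kolmogorov--Rogozin inequality \citep{rogozin} states that, for independent summands and $t>0$,
\[
\mathcal Q\Big(\sum_jT_j,t\Big)\le C\Big[\sum_j\big(1-\mathcal Q(T_j,t)\big)\Big]^{-1/2}.
\]
Condition on the cell labels of the sample. Then $nR(\D_n)=\sum_cnw_cr_c$ and $n\hat R_{\cv,n,n}=\sum_cv_cA_c$, and different cells contribute independently. By \eqref{eq:count} and Markov's inequality, with probability at least $1-4/(L-1)^2$, at least half of the $J_n$ cells satisfy $|v_c-k|\le L\sqrt k$. For these cells, $nw_cr_c=kr_c+o(k)$ and $v_cA_c=kA_c+o(k)$.

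By Lemma~\ref{lem:cell}(i), each of these summands falls in each of two sets at distance at least $\eta k$ with probability at least $\eta$. Since $2nt_n=o(k)$, the conditional probability that $|T_n-x_n|\le t_n$ is at most $C(\eta J_n)^{-1/2}$. For the difference $\hat R_{\cv,n,n}-R(\D_n)$, use (i) and (ii) to obtain the bound $C(\eta J_n/\sqrt k)^{-1/2}$. Let $n\to\infty$ and then $L\to\infty$.

Finally, the contribution of cell $c$ to $n\bar R_{\cv,n,n}$ depends only on the data in that cell, and differs from $nw_cr_c$ by $O(w_cv_c)$. For the cells under consideration $w_c=O(1/J_n)$, so this difference is $o(k)$ and the same argument applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first bound the excess risk. By convexity, the excess risk within cell $c$ is at most $\log3$ times the posterior probability of a wrong feature. That probability is at most $\sum_{j\ge2}(\Lambda_j/\Lambda_1)^{1/2}$. Given $v_c$, each summand has mean $\beta^{v_c}$, where $\beta=(2+\sqrt3)/4<14/15$. So the mean of the sum is at most $e^{\gamma k_c-nw_c/15}$, which is at most $e^{-nw_c/30}$ when $n\ge4n_c$. Consequently,
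\begin{equation}\label{eq:rate}
\|\Psi_n\|_2\le\log3\,\Big[\sum_{c:\,n_c>n/4}w_c+\sum_{c:\,n_c\le n/4}w_ce^{-nw_c/60}\Big],
\end{equation}
where the extra cell is omitted. All cells below have $w_c\ge n_c^{-1/2}/2$, so the second sum is at most $e^{-\sqrt n/60}$.

\textbf{Part (a).} For each $j\ge1$, take one cell with $w=2^{-j}$ and $k=4^j$. Its threshold is $8^j$, and \eqref{eq:rate} gives $\|\Psi_n\|_2=O(n^{-1/3})$. At $n=8^j$, both $X_0$ and $X_{n+1}$ fall in this cell with probability $w^2$. Lemma~\ref{lem:cell}(iii) and \eqref{eq:count} with $L=3$ give, for large $j$,
\[
s_{n+1}^2(\theta)\ge\frac{\eta w^2}{2\sqrt k}=\frac\eta{2n}\,.
\]

\textbf{Part (b).} Choose positive integers $b=b_t\to\infty$ with $\sum_{t\in\mathcal T}b_t^5/t<\infty$. For $t\in\mathcal T$, put $k=b^2t^2$, and create $b^2t$ cells at each of the thresholds
\[
t^4\left(1+\frac j{bt}\right),\qquad0\le j\le5b\,.
\]
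Their total probability is at most $6b^5/t$. After discarding finitely many $t$, the probabilities sum to at most one. For $t\ge7$ we have $(t+1)^4\le t^4(1+5/t)$, so every $n\in[t^4,(t+1)^4)$ has at least $b^2t=b\sqrt k$ critical cells. Since $k/\sqrt n\to\infty$ and $\hat\sigma$ is bounded, Lemma~\ref{lem:many} proves (b).

\textbf{Part (c).} We may replace $a_n$ by $\max(a_n,n^{-1/2})$. Let $t$ range over powers of two. Monotonicity gives $\sum_tt^{1/2}a_t^{3/2}<\infty$. Choose positive integers $b=b_t\to\infty$ with $\sum_tb_t^4t^{1/2}a_t^{3/2}<\infty$. Put $q=b\lceil\sqrt{ta_t}\rceil$ and $k=q^2$, and create $b$ cells at each of the thresholds
\[
t(1+j/q)\,,\qquad0\le j<q\,.
\]
Their total probability is at most $bq^3/t\le8b^4t^{1/2}a_t^{3/2}$, and we again discard finitely many $t$. Every $n\in[t,2t)$ has at least $b$ critical cells, and $k/n\ge b^2a_n/2$. Lemma~\ref{lem:many} proves (c).

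For the last assertion of the theorem, choose $b_t^5\le\log t$ for large $t$ in either construction and apply \eqref{eq:rate}.\qed

\subsection{Bibliographic Notes}

A single cell is a random code on a binary symmetric channel, or a planted version of the random energy model of \citet{derrida}. Its transition window of width $\sqrt k$ is familiar from channel coding \citep{ppv}. The construction above staggers many such transitions across sample sizes.

\section{Miscellaneous}\label{sec:misc}

\subsection{Extensions}

Thin sets have density zero, so they can be avoided by randomization. Fix $\varepsilon\in(0,1)$ and discard a uniformly random number of observations between $0$ and $\varepsilon n$. The leave-one-out interval for the retained sample then has asymptotically exact coverage along all $n$, for almost every $\theta$.

The proof of Theorem~\ref{thm:loo} uses only the square summability of the stabilities and the $L_2$ convergence of the loss. It therefore also applies to the posterior mean of a regression function under squared loss with bounded responses, provided the oracle loss has positive variance. In that case the prediction at a test covariate is a bounded martingale.

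\subsection{Open Questions}

For bounded log likelihoods, exceptional sample sizes are absent when $\|\Psi_n\|_2=o(n^{-1/3})$ and can occur when $\|\Psi_n\|_2=O(n^{-1/4}\log n)$. We have not determined the threshold for the CLT between these rates. By Theorem~\ref{thm:sharp}(a), an improvement cannot go through the $L_2$ leave-one-out stability condition.

Our results also do not cover comparisons between two predictors with the same limit. There the variance of the loss difference vanishes, and individually stable predictors can give an unstable comparison \citep{bjm}.

\begin{thebibliography}{99}\small

\bibitem[Austern and Zhou(2020)]{austern} M.~Austern and W.~Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

\bibitem[Axelrod et~al.(2020)]{axelrod} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

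\bibitem[Barbier(2019)]{barbier} J.~Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808, 2019.

\bibitem[Barbier and Macris(2019)]{bm} J.~Barbier and N.~Macris. The adaptive interpolation method for proving replica formulas. Applications to the Curie--Weiss and Wigner spike models. arXiv:1901.06516, 2019.

\bibitem[Bates et~al.(2024)]{bates} S.~Bates, T.~Hastie, and R.~Tibshirani. Cross-validation: what does it estimate and how well does it do it? \emph{Journal of the American Statistical Association}, 119, 2024.

\bibitem[Bayle et~al.(2020)]{bayle} P.~Bayle, A.~Bayle, L.~Janson, and L.~Mackey. Cross-validation confidence intervals for test error. In \emph{NeurIPS}, 2020.

\bibitem[Bayle et~al.(2026)]{bjm} A.~Bayle, L.~Janson, and L.~Mackey. The relative instability of model comparison with cross-validation. In \emph{ICML}, 2026.

\bibitem[Derrida(1981)]{derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.

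\bibitem[Doob(1949)]{doob} J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949.

\bibitem[Fava(2026)]{fava} B.~Fava. Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944, 2026.

\bibitem[Haussler and Opper(1997)]{haussler} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics}, 25, 1997.

\bibitem[Kumar et~al.(2013)]{kumar} R.~Kumar, D.~Lokshtanov, S.~Vassilvitskii, and A.~Vattani. Near-optimal bounds for cross-validation via loss stability. In \emph{ICML}, 2013.

\bibitem[Lei(2025)]{lei} J.~Lei. A modern theory of cross-validation through the lens of stability. arXiv:2505.23592, 2025.

\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

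\bibitem[Pintelas(2026)]{pintelas} E.~Pintelas. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595, 2026.

\bibitem[Polyanskiy et~al.(2010)]{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Raghavendra and Tan(2012)]{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Rogozin(1961)]{rogozin} B.~A. Rogozin. An estimate for concentration functions. \emph{Theory of Probability and Its Applications}, 6, 1961.

\bibitem[Sivula et~al.(2020)]{sivula} T.~Sivula, M.~Magnusson, A.~A. Matamoros, and A.~Vehtari. Uncertainty in Bayesian leave-one-out cross-validation based model comparison. arXiv:2008.10296, 2020.

\bibitem[Vehtari et~al.(2017)]{vehtari} A.~Vehtari, A.~Gelman, and J.~Gabry. Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. \emph{Statistics and Computing}, 27, 2017.

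\bibitem[Watanabe(2010)]{watanabe} S.~Watanabe. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. \emph{Journal of Machine Learning Research}, 11, 2010.

\end{thebibliography}
\end{document}
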